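# When Can Linear Feedback Remove the Oscillations Caused by Sensor Quantization? An Exact Criterion for Single-Input Hyperbolic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is controlled through uniformly quantized sensors, and solutions are understood in the sense of Krasovskii. A design consists of a stabilizing linear time-invariant dynamic controller and of the quantization steps. It is called oscillation-free if every solution converges and there is no homoclinic or heteroclinic cycle. For single-input plants with no eigenvalue on the imaginary axis, we determine exactly when such designs form a non-null set. Each sensor receives an index, computed from its zeros and its relative degree. A plant with $k$ unstable eigenvalues must have $k$ distinct sensors whose indices are at most $0,1,\dots,k-1$. When this holds, we construct an open set of oscillation-free designs, with stable controllers and exactly $2k+1$ equilibria. When it fails, almost every design fails, whatever the controller order. If a constant input bias is allowed, the corresponding criterion for an unstable plant is that one sensor has index $0$.

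*Keywords:* quantization, Krasovskii solutions, limit cycles, Morse inequalities, fundamental limitations.

## 1. Introduction

Digital sensors have finite resolution, and inside a feedback loop this can produce limit cycles or chaotic motion [8, 18]. A sensor with a dead zone also leaves the plant in open loop near the origin. An unstable plant then cannot be asymptotically stabilized at the origin, unless the quantizer is adjusted on line [5]. Work on fixed quantizers has therefore concentrated on confining the state to a small set.

Ferrante, Gouaisbaut and Tarbouriech [9] use semidefinite programming to compute an ellipsoid that is uniformly globally asymptotically stable for the Krasovskii solutions of $\dot x=Ax+BKq(x)$. Their examples show different behaviors inside the ellipsoid. The first has Krasovskii equilibria on the thresholds of the quantizer, while the third appears to have a limit cycle. This suggests the question studied here: *for which plants can a linear controller bring every solution to rest?*

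Earlier results known to us give one-sided conditions. Frequency-domain tests ensure that the bounded solutions of a given loop converge [1, 15, 22], and other tests ensure that a given loop oscillates [20]. Self-oscillations of discrete-time relay loops with a dead zone are studied in [21]. There are also design rules against limit cycles in power converters [18] and an exact quantized control scheme for second-order plants [14]. Topological obstructions such as those in [13] concern the stabilization of a set, and not the motion inside it. We know of no earlier characterization of the plants for which oscillations can be removed by linear feedback.

### Contribution

Consider a single-input plant with $k$ unstable eigenvalues and none on the imaginary axis. The *index* $\nu_i$ of sensor $i$ is its number of unstable zeros plus $\lfloor (r_i-1)/2\rfloor$, where $r_i$ is its relative degree. The index is infinite if there is a zero on the imaginary axis. The quantization steps are treated as design parameters, and cycles of connections between equilibria count as oscillations.

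Theorem 4.1 states that oscillations can be removed, for a non-null set of linear designs, if and only if there are distinct sensors with

$$\nu_{i_0}\le 0,\quad \nu_{i_1}\le 1,\quad\dots,\quad \nu_{i_{k-1}}\le k-1. \tag{1.1}$$

In particular, one sensor per unstable eigenvalue is needed, and measuring the whole state may not be enough.

Necessity comes from the odd symmetry of the loop. This symmetry forces equilibria with $0,1,\dots,k-1$ unstable directions, and each sensor can supply only one of these types. Sufficiency comes from a construction in which progressively coarser sensors remove one unstable direction each. Theorem 4.2 shows that a constant bias, which breaks the symmetry, leaves only the first inequality in (1.1).

The proofs use four classical ideas: equivariant Morse inequalities [4, 7], persistence of gradient-like dynamics [6], frequency-domain convergence tests [1, 22], and the high-gain analysis of relay equilibria [2, 12]. The criterion and the multiscale construction are, to our knowledge, new.

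Section 2 collects the tools from dynamics and Section 3 states the problems. Section 4 proves the theorems, Section 5 summarizes the design procedure, and Section 6 gives examples.

**Notation.** $\mathbb B$ is the closed Euclidean unit ball, and $\partial\Phi$ is the subdifferential of a convex function $\Phi$. A matrix, or a nonzero polynomial, is *hyperbolic* if it has no eigenvalue, or root, on the imaginary axis. The number of its eigenvalues, or roots, with positive real part is $n_+(\cdot)$, counted with multiplicity. The *shifts* of a curve $z$ are the curves $z(t+\cdot)$. Limits of curves are locally uniform.

## 2. Background on differential inclusions

### 2.1 Preliminary definitions

Consider $\dot z\in F(z)$, where $F$ is locally bounded and has a closed graph and nonempty convex values. Solutions are locally absolutely continuous, and a solution defined on $\mathbb R$ is *entire*. An *equilibrium* is a constant solution. A *connection* from $e$ to $e'$ is a nonconstant entire solution with $z(-\infty)=e$ and $z(+\infty)=e'$. A *cycle* is a finite closed chain of one or more connections.

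A *family* is the set $\mathcal X$ of all entire solutions that stay in a given compact set. It is shift invariant and compact [3]. Two members that meet at some time can be concatenated there.

**Definition 2.1.** A family $\mathcal X$ is *gradient-like* if:

- its set $E$ of equilibria is finite, and each $e\in E$ is *isolated*, that is, some ball around $e$ contains no other member of $\mathcal X$;
- every member converges as $t\to+\infty$;
- it contains no cycle.

For such a family we fix $h\colon E\to\mathbb N$ that decreases strictly along connections. A radius $\rho$ is *admissible* if the balls $\mathcal B_e=e+\rho\mathbb B$ are disjoint and each contains no member other than its center.

Families $\mathcal X_m$, possibly of different inclusions, *accumulate on* $\mathcal X$ if every sequence $z_m\in\mathcal X_m$, taken along any subsequence of indices, has a limit point in $\mathcal X$.

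### 2.2 Technical results

We first prove a version of the persistence principle in [6] that allows nonunique solutions.

**Lemma 2.1.** Let $\mathcal X$ be gradient-like and $\rho$ admissible. Let $z_m$ be continuous curves and $I_m$ intervals. Assume that, along any subsequence and for any $t_m\in I_m$, the shifts $z_m(t_m+\cdot)$ have a limit point in $\mathcal X$. Then, for all large $m$:

(i) if $I_m$ is unbounded above, $z_m$ stays in one ball $\mathcal B_{e_+}$ for all large times; if $I_m$ is unbounded below, it stays in one ball $\mathcal B_{e_-}$ for all sufficiently negative times;

(ii) if $I_m=\mathbb R$, either $h(e_+)<h(e_-)$ or $z_m$ never leaves $\mathcal B_{e_-}$.

*Proof.* We pass to subsequences freely.

*Claim.* If $s_m\le t_m$ lie in $I_m$, $z_m(s_m)\to e\in E$ and $z_m(t_m)\to e'\in E$, then $h(e')\le h(e)$. The inequality is strict if $z_m([s_m,t_m])\not\subset\mathcal B_e$ for all $m$.

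We use induction on $h(e)$. If these arcs stay in $\mathcal B_e$, then $e'=e$. Otherwise, let $\tau_m$ be the first time after $s_m$ with $|z_m-e|=\rho$, and let $z=\lim z_m(\tau_m+\cdot)$.

If $\tau_m-s_m$ stays bounded, $z$ passes through $e$ at a negative time, and we replace its earlier part by the constant $e$. In either case $z((-\infty,0])\subset\mathcal B_e$. Every limit of backward shifts of $z$ then stays in $\mathcal B_e$, so $z(-\infty)=e$.

If $t_m-\tau_m$ stays bounded, $z$ reaches $e'$ in finite time. Continuing it by that constant gives a connection from $e$ to $e'$. Otherwise, $z$ is a connection to some $e''$ with $h(e'')<h(e)$, and $z_m(s_m')\to e''$ for suitable $s_m'\in[\tau_m,t_m]$. Induction gives $h(e')\le h(e'')$, which proves the claim.

Next, any intervals $J_m\subset I_m$ whose lengths tend to infinity contain times at which $z_m$ tends to an equilibrium. To see this, shift by their left endpoints and use the convergence of the limit curve.

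Suppose (i) fails for infinitely many $m$. Choose $|E|+1$ successive intervals of length $m$ such that, on each gap between them, $z_m$ is contained in no single ball. The claim gives $|E|+1$ equilibria with strictly decreasing $h$, which is impossible.

For (ii), we may assume that $e_\pm$ do not depend on $m$. If $z_m$ leaves $\mathcal B_{e_-}$, choose $s_m$ and $t_m$ on either side of an exit, with $z_m(s_m)\to e_-$ and $z_m(t_m)\to e_+$. The claim applies. ∎

**Proposition 2.1.** Let $\mathcal X$ be gradient-like.

(a) Let $z$ be a continuous curve whose shifts $z(t_m+\cdot)$ have a limit point in $\mathcal X$ whenever $t_m\to+\infty$. Then $z$ converges to a point of $E$ as $t\to+\infty$. The same holds with $-\infty$ in place of $+\infty$.

(b) Let $\mathcal X_m$ accumulate on $\mathcal X$, and let $\rho$ be admissible. Suppose that, for every $e\in E$ and all large $m$, the members of $\mathcal X_m$ that stay in $\mathcal B_e$ form a gradient-like family. Then $\mathcal X_m$ is gradient-like for large $m$, and its equilibria lie in the balls $\mathcal B_e$.

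*Proof.* For (a), apply Lemma 2.1 with $z_m=z$, with $I_m=[m,\infty)$ or $(-\infty,-m]$, and with $\rho$ arbitrarily small.

For (b), every member of $\mathcal X_m$ satisfies (i) and (ii) when $m$ is large, since a sequence of exceptions would contradict the lemma. Each member therefore ends in one ball, and it converges by (a) applied to the family in that ball. By (ii), a cycle would lie in a single ball, which is excluded. Finally, the equilibria of $\mathcal X_m$ approach $E$. They are thus interior to the balls, and hence isolated. ∎

The next result is an instance of equivariant Morse theory [4]. We use the Morse inequalities of Conley and Zehnder [7]. For a Morse decomposition of a compact isolated invariant set $S$ of a flow, they bound the $j$th Betti number of the Conley index of $S$ by the sum of those of the Morse sets. Coefficients are in $\mathbb Z_2$.

**Proposition 2.2.** Let $f\colon\mathbb R^N\to\mathbb R^N$ be Lipschitz, with $f(z)-Hz$ bounded for some Hurwitz matrix $H$. Assume that the bounded entire solutions of $\dot z=f(z)$ form a gradient-like family, and that $f$ is affine near each equilibrium $e$, with $f'(e)$ hyperbolic. Call $n_+(f'(e))$ the *Morse index* of $e$.

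(a) Some equilibrium has Morse index $0$.

(b) If $f$ is odd and the origin has Morse index $k$, then each of $0,\dots,k-1$ is the Morse index of an equilibrium.

*Proof.* A large ellipsoid $\mathcal E$ is strictly forward invariant. Its maximal invariant set $\Omega$ has index pair $(\mathcal E,\emptyset)$. By Proposition 2.1(a), the solutions in $\Omega$ converge in both time directions, so the equilibria form a Morse decomposition. The inequality in degree $0$ gives (a).

For (b), let $k\ge1$, and let the flow act on the first factor of $(\mathbb R^N\times S^k)/\pm$, where $(z,\theta)$ is identified with $(-z,-\theta)$. The invariant set $(\Omega\times S^k)/\pm$ has index pair $((\mathcal E\times S^k)/\pm,\emptyset)$, which retracts onto $\mathbb{RP}^k$. Its Betti numbers equal $1$ in degrees $0,\dots,k$.

The even function $h(e)+h(-e)$ decreases strictly along connections. The sets $(\{e,-e\}\times S^k)/\pm$ therefore form a Morse decomposition. A nonzero pair of Morse index $j$ contributes only in degrees $j$ and $j+k$. The origin contributes the Thom space of a rank-$k$ bundle over $\mathbb{RP}^k$, which has no reduced cohomology below degree $k$. Each degree $j<k$ must thus come from a pair of Morse index $j$. ∎

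## 3. Problem statement

### 3.1 System description

The plant is

$$\dot x=Ax+Bu,\qquad y_i=C_ix,\quad i=1,\dots,p, \tag{3.1}$$

with $x\in\mathbb R^n$. Full state measurement, as in [9], is the case $C=I$.

**Standing assumption.** The input $u$ is scalar and $A$ is hyperbolic. We write $k=n_+(A)$.

Let $\pi_i(s)=C_i\operatorname{adj}(sI-A)B$ and $G_i(s)=\pi_i(s)/\det(sI-A)$. If $\pi_i\ne0$, its relative degree is $r_i=n-\deg\pi_i$. The *index* of sensor $i$ is

$$\nu_i=\begin{cases}n_+(\pi_i)+\lfloor (r_i-1)/2\rfloor&\text{if }\pi_i\text{ is hyperbolic},\\ \infty&\text{otherwise.}\end{cases}$$

As in [9], sensor $i$ applies the quantizer $q_{\delta}(y)=\delta\operatorname{sign}(y)\lfloor |y|/\delta\rfloor$ with step $\delta=\delta_i>0$. Its *thresholds* are the nonzero multiples of $\delta$. Its Krasovskii regularization $Q_\delta$ fills in the jumps, so $Q_\delta=\partial U_\delta$ with $U_\delta(y)=\int_0^yq_\delta$.

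The controller has order $n_c$ and is given by

$$\dot\xi=A_c\xi+\sum_iB_{c,i}w_i,\qquad u=C_c\xi+\sum_iD_iw_i+u_0,\qquad w_i\in Q_{\delta_i}(y_i).$$

Write $K_i(s)=D_i+C_c(sI-A_c)^{-1}B_{c,i}$. With $z=(x,\xi)$, the closed loop is

$$\dot z=\mathbf Az+\sum_i\mathbf b_iw_i+\begin{bmatrix}B\\0\end{bmatrix}u_0,\qquad w_i\in Q_{\delta_i}(\mathbf c_iz), \tag{3.2}$$

where

$$\mathbf A=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix},\qquad \mathbf b_i=\begin{bmatrix}BD_i\\B_{c,i}\end{bmatrix},\qquad \mathbf c_i=\begin{bmatrix}C_i&0\end{bmatrix}.$$

Each sensor is regularized separately. When the rows $C_i$ are independent, (3.2) is exactly the Krasovskii regularization of the loop.

A *linear design* is a tuple $(A_c,B_c,C_c,D,\delta_1,\dots,\delta_p)$, with $u_0=0$. In an *affine design*, $u_0$ is one more parameter. For each $n_c$, designs carry the Euclidean topology and Lebesgue measure.

The unquantized loop has matrix $\bar{\mathbf A}=\mathbf A+\sum_i\mathbf b_i\mathbf c_i$. Since $u$ is scalar,

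$$\det(sI-\bar{\mathbf A})=\det(sI-\mathbf A)\Big(1-\sum_iG_iK_i\Big). \tag{3.3}$$

**Definition 3.1.** A design is *stabilizing* if $\bar{\mathbf A}$ is Hurwitz. It is *oscillation-free* if, in addition, every solution of (3.2) on $[0,\infty)$ converges and there is no cycle.

**Problem 3.1 (Analysis).** Find the plants for which almost no design is oscillation-free.

**Problem 3.2 (Stabilization).** For all other plants, construct an open set of oscillation-free designs.

**Remark 3.1.** Cycles are excluded because vanishing noise turns them into sustained motion. Add $d(t)$ to $\dot z$ and $v_i(t)$ to the argument of $Q_{\delta_i}$. We say that the loop *converges under vanishing noise* if all its solutions converge whenever $d$ and $v$ are bounded, measurable and tend to zero.

A loop with a cycle lacks this property. Follow a connection until it is close to its endpoint $e$, then move along a segment, in unit time, to a nearby point of the next connection. During the transfer, keep $w$ at its equilibrium value by taking $v_i=\mathbf c_i(e-z)$ and $d=\dot z-\mathbf A(z-e)$. Repeating this with ever shorter segments gives a nonconvergent solution with $d,v\to0$.

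**Remark 3.2.** Let $\mathcal X$ be the set of bounded entire solutions of (3.2). Since $|w_i-y_i|\le\delta_i$, they satisfy $\dot z=\bar{\mathbf A}z+O(1)$. If $\bar{\mathbf A}$ is hyperbolic, they are uniformly bounded, locally uniformly in the data. Hence $\mathcal X$ is a family.

We shall perturb the matrices and the graphs of the $Q_{\delta_i}$, and add small inputs. As the perturbations vanish, uniformly bounded solutions have limit points by the Arzelà–Ascoli theorem, and their inputs $w$ have weak-* limit points. Because $Q_{\delta_i}$ has a closed graph and convex values, the limits solve the unperturbed inclusion [3, Section 1.4]. This justifies every accumulation statement below.

## 4. Main results

**Theorem 4.1.** For the plant (3.1), with scalar input and hyperbolic $A$, the following are equivalent.

(a) There are distinct sensors $i_0,\dots,i_{k-1}$ with $\nu_{i_j}\le j$ for every $j$.

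(b) For some $n_c\ge1$, the oscillation-free linear designs do not form a null set.

(c) For some $n_c\ge1$, there is a nonempty open set of oscillation-free linear designs for which $A_c$ is Hurwitz, there are exactly $2k+1$ equilibria, and the loop converges under vanishing noise.

**Theorem 4.2.** Under the same assumptions, let $k\ge1$. If some sensor has index $0$, there is a nonempty open set of oscillation-free affine designs with $n_c=1$ and a single equilibrium. Otherwise, the oscillation-free affine designs form a null set for every $n_c\ge1$.

We begin with four lemmas. The first uses the Kalman–Yakubovich–Popov (KYP) lemma in the following form [19]. Let $H$ be hyperbolic and $(H,b)$ controllable. If the Hermitian extension of a real quadratic form $\Theta$ satisfies $\Theta((\mathrm i\omega I-H)^{-1}b,1)\le0$ for all real $\omega$, then some symmetric $P$ satisfies $2z^{\mathsf T}P(Hz+bw)+\Theta(z,w)\le0$ for all $(z,w)$.

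**Lemma 4.1.** Consider bounded entire trajectories $(z,w)$ of $\dot z=Hz+bw$, $y=cz$. Let $L(s)=c(sI-H)^{-1}b$ and $M=1/L$. Assume that $H$ and $N(s)=\det(sI-H)L(s)$ are hyperbolic.

(a) If $y$ is constant, so is $z$. If $y=0$, then $z=0$.

(b) Suppose real numbers $\lambda,\theta,\varepsilon,g$ satisfy

$$\lambda\operatorname{Re}M(\mathrm i\omega)+\theta\omega\operatorname{Im}M(\mathrm i\omega)+\varepsilon\omega^2\le g\qquad\forall\omega\in\mathbb R.$$

Then there is a symmetric $P$ such that, almost everywhere along these trajectories,

$$\tfrac{d}{dt}\,z^{\mathsf T}Pz+w(\lambda y+\theta\dot y)+\varepsilon\dot y^2\le gy^2.$$

*Proof.* The matrix

$$\mathcal R(s)=\begin{bmatrix}sI-H&-b\\c&0\end{bmatrix} \tag{4.1}$$

has determinant $N(s)$, and $\mathcal R(d/dt)(z,w)=(0,y)$. If $y=0$, multiplication by the adjugate gives $N(d/dt)z=0$ in the sense of distributions. If $y$ is constant, it gives $N(d/dt)\dot z=0$. As $N$ is hyperbolic, the only bounded solution of this equation is zero, which proves (a).

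Bounded entire trajectories lie in the controllable subspace, because the quotient dynamics are autonomous and hyperbolic. On that subspace, apply the KYP lemma to $\Theta=w(\lambda y+\theta\dot y)+\varepsilon\dot y^2-gy^2$, where $\dot y=c(Hz+bw)$. Its frequency condition is the assumed inequality multiplied by $|L(\mathrm i\omega)|^2$. ∎

From now on $A_c$, and hence $\mathbf A$, is hyperbolic. Put $N_l=\det(sI-\mathbf A)G_lK_l$, a polynomial divisible by $\pi_l$. If $\pi_l\ne0$ and $D_l\ne0$, define $\gamma_l\ne0$ and $a_l$ by

$$G_l(s)K_l(s)=\gamma_ls^{-r_l}\big(1-a_l/s+O(s^{-2})\big),\qquad s\to\infty. \tag{4.2}$$

**Definition 4.1.** Channel $l$ is *regular* if $D_l\ne0$, $N_l$ is hyperbolic, and $a_l\ne0$ in case $r_l$ is even. An equilibrium is *regular* if one of the following holds:

- no output is on a threshold;
- exactly one output $y_l$ is on a threshold, channel $l$ is regular, and the equilibrium value of $w_l$ is interior to $Q_{\delta_l}(y_l)$.

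We repeatedly use the chain rule $\frac d{dt}\Phi(y)=w\dot y$. It holds almost everywhere when $\Phi$ is convex and $w\in\partial\Phi(y)$.

**Lemma 4.2.** Let channel $l$ be regular. There is $g_0>0$ with the following property. If $\Phi\colon\mathbb R\to\mathbb R$ is convex, and a bounded entire solution of $\dot z=\mathbf Az+\mathbf b_lw$, $w\in\partial\Phi(y)$, $y=\mathbf c_lz$ satisfies $wy\ge g_0y^2$, then $z=0$.

*Proof.* Let $r=r_l$ and $M=1/(G_lK_l)$. By (4.2), $\operatorname{Re}M(\mathrm i\omega)=O(|\omega|^r)$. Also, $\omega\operatorname{Im}M(\mathrm i\omega)$ is asymptotic to a nonzero multiple of $\omega^{r+1}$ if $r$ is odd, and of $\omega^r$ if $r$ is even. Thus $\operatorname{Re}M+\theta\omega\operatorname{Im}M\le g_0-1$ for suitable $\theta$ and $g_0$.

By Lemma 4.1(b), $V=z^{\mathsf T}Pz+\theta\Phi(y)$ satisfies $\dot V\le-y^2$. Hence $y$ is square integrable and, being Lipschitz, tends to $0$ at $\pm\infty$. Lemma 4.1(a), applied to limits of shifts, gives $z(\pm\infty)=0$. So $V$ has the same limit at both ends. It follows that $y=0$, and then $z=0$. ∎

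The next two lemmas control the interaction between sensors near a threshold.

**Lemma 4.3.** Let $\pi_l$ be hyperbolic, $r=r_l\ge2$ and $y=y_l$. There is a constant $c_1$, depending only on the plant, with the following property. If $T$ is a positive integer and a plant trajectory satisfies $|y^{(j)}|\le\Gamma$ on $[-T,T]$ for $0\le j\le r$, then

$$\int_{-T}^T|x||\dot y|\le c_1\Gamma\Big(\int_{-T}^T|y|+|x(T)|+|x(-T)|\Big).$$

*Proof.* By scaling, take $\Gamma=1$. Here $\lesssim$ hides constants that depend only on the plant.

In normal form [11, Chapter 4], the state has linear coordinates $(y,\dots,y^{(r-1)},\eta)$ with $\dot\eta=Z\eta+\ell y$. The eigenvalues of $Z$ are the roots of $\pi_l$. Integrating the stable part forward and the unstable part backward gives

$$\int_{-T}^T|\eta||\dot y|\le\int_{-T}^T|\eta|\lesssim\int_{-T}^T|y|+|x(T)|+|x(-T)|.$$

On an interval $J$ of length $1$, the Gagliardo–Nirenberg inequality [16] states that, for $0\le j<r$,

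$$\|y^{(j)}\|_{L^{r/(r-j)}(J)}\lesssim\|y^{(r)}\|_{L^\infty(J)}^{j/r}\|y\|_{L^1(J)}^{1-j/r}+\|y\|_{L^1(J)}.$$

Hence $\int_J|y^{(j)}|^{r/(r-j)}\lesssim\int_J|y|$. By Young's inequality and $|y^{(j)}|\le1$,

$$|y^{(j)}||\dot y|\le|y^{(j)}|^{r}+|\dot y|^{r/(r-1)}\le|y^{(j)}|^{r/(r-j)}+|\dot y|^{r/(r-1)}.$$

Integrate, and sum over $j<r$ and over the unit intervals that make up $[-T,T]$. ∎

**Lemma 4.4.** There is a constant $c_2$, depending only on the plant, with the following property. Let channel $l$ be regular, $0<\mu\le\bar\mu$ and $\kappa\ge0$. If $r_l$ is even, assume that

$$\mu|a_l|>c_2\kappa\bar\mu\sum_{i\ne l}|D_i|. \tag{4.3}$$

Let $\Phi(y)=\max\{\mu_+y,-\mu_-y\}$ with $\mu_\pm\in[\mu,\bar\mu]$. Then, for some $\rho>0$, the only entire solution in $\rho\mathbb B$ of

$$\dot z=\mathbf Az+\sum_i\mathbf b_iw_i,\qquad w_l\in\partial\Phi(y_l),\qquad |w_i|\le\kappa|y_i|\quad(i\ne l)$$

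is $z=0$. The same $\rho$ works for all such $\mu_\pm$ and all sufficiently close controllers.

*Proof.* Drop the subscript $l$ from $y,r,\gamma,a$. Put $\beta=C_lA^{r-1}B$ and $f=\beta\sum_{i\ne l}D_iw_i$. Since $w_i$ reaches $y$ through $G_lK_i$, the functions $y,\dots,y^{(r-1)}$ are linear in $z$, and

$$y^{(r)}=\mathbf c_l\mathbf A^rz+\gamma w_l+f.$$

Moreover, $f=O(\rho)$ and $w_ly\ge\mu|y|$. Let $R_T=|z(T)|+|z(-T)|$. We claim that, for small $\rho$ and all positive integers $T$,

$$\int_{-T}^T|y|=O(R_T). \tag{4.4}$$

The implied constants below are independent of $T$ and locally uniform in the controller.

If $r$ is odd, $yy^{(r)}$ is the derivative of a quadratic form in $z$. Integrating $yy^{(r)}=\gamma w_ly+O(\rho)|y|$ gives (4.4).

If $r$ is even, put $\sigma=\dot y+ay$ and $\zeta=(\mathbf c_l\mathbf A^r+a\mathbf c_l\mathbf A^{r-1})z$. By (4.2), $\mathbf c_l\mathbf A^r\mathbf b_l=-a\gamma$, so $w_l$ does not appear in $\dot\zeta$. Thus both $\zeta$ and $\dot\zeta$ are $O(\rho)$. From $\sigma^{(r-1)}=\zeta+\gamma w_l+f$ we obtain

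$$\sigma\sigma^{(r-1)}-\tfrac d{dt}\big(\zeta y+\gamma\Phi(y)\big)=a\gamma w_ly+(a\zeta-\dot\zeta+af)y+f\dot y.$$

As $r-1$ is odd, $\sigma\sigma^{(r-1)}$ is the derivative of a quadratic form in $z$. Therefore

$$\big(\mu|a\gamma|-O(\rho)\big)\int_{-T}^T|y|\le\int_{-T}^T|f||\dot y|+O(R_T).$$

For small $\rho$, Lemma 4.3 applies with $\Gamma=2|\gamma|\bar\mu$. With $c_2\ge2c_1|\beta|\max_i|C_i|$, it gives

$$\int_{-T}^T|f||\dot y|\le c_2\kappa\bar\mu|\gamma|\sum_{i\ne l}|D_i|\int_{-T}^T|y|+O(R_T).$$

Now (4.3) yields (4.4).

By (4.4), $y$ is integrable, so $y(\pm\infty)=0$. Take any limit of shifts as $t\to\pm\infty$. Lemma 4.1(a), applied to the plant, shows that its $x$-component vanishes. Its inputs $w_i$ with $i\ne l$ then vanish too. The same lemma, applied to channel $l$, shows that the whole limit is zero.

Thus $R_T\to0$, and (4.4) gives $y=0$. The same two applications of Lemma 4.1(a) now give $z=0$. ∎

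In particular, *regular equilibria are isolated*. Off the thresholds, this follows from the hyperbolicity of $\mathbf A$. On a threshold, apply Lemma 4.4 with $\kappa=0$ to the deviations from the equilibrium.

### 4.1 Oscillation analysis

**Proposition 4.1.** For each $n_c\ge1$, the following hold outside null sets of linear and of affine designs.

(a) If a linear design is oscillation-free, then (1.1) holds and there are at least $2k+1$ equilibria.

(b) If $k\ge1$ and an affine design is oscillation-free, then some sensor has index $0$.

*Proof. Step 1: the null sets.* Almost every design has the following properties.

1. $A_c$ is hyperbolic. For every $i$, $D_i\ne0$, $K_i$ has no imaginary zero, and $a_i\ne0$ if $\pi_i\ne0$ and $r_i$ is even.
2. The numbers $\delta_i/G_i(0)$, for $G_i(0)\ne0$, have pairwise irrational ratios.
3. If $G_l(0)\ne0$, then $m\delta_l/G_l(0)\ne u_0+\sum_iK_i(0)m_i\delta_i$ for all integers $m\ne0$ and $m_1,\dots,m_p$.

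For property 1, almost every design has $A_c$ hyperbolic and $C_cB_{c,i}\ne0$. Then $K_i(\mathrm i\omega)-D_i$ is real for only finitely many $\omega$. Also, $a_i$ equals a plant constant minus $C_cB_{c,i}/D_i$. So only finitely many values of $D_i$ are excluded. Property 2 excludes countably many hyperplanes of steps. Each equality excluded by property 3 is either impossible or a proper affine condition on $D$, or on $(D,u_0)$ for affine designs.

Fix an oscillation-free design with these properties.

*Step 2: all equilibria are regular.* At an equilibrium,

$$y_i=G_i(0)u,\qquad u=u_0+\sum_iK_i(0)w_i. \tag{4.5}$$

By property 2, at most one output $y_l$ is on a threshold. In that case $\pi_l(0)\ne0$, and property 3 places $w_l$ in the interior of $Q_{\delta_l}(y_l)$.

Suppose $N_l(\mathrm i\omega)=0$. Then $\omega\ne0$, and the matrix (4.1) of channel $l$ has a kernel vector $(z_0,w_0)$ at $\mathrm i\omega$. Here $z_0\ne0$, since $\mathbf b_l\ne0$. Adding a small multiple of $\operatorname{Re}((z_0,w_0)e^{\mathrm i\omega t})$ to the equilibrium gives a nonconstant periodic solution, a contradiction.

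All equilibria are therefore regular, and hence isolated. They form a compact set, so there are finitely many. Thus $\mathcal X$ is gradient-like.

*Step 3: continuous approximation.* By (4.5) and $K_l(0)\ne0$, each threshold carries at most one equilibrium. Replace each jump of each quantizer by a ramp of slope $g>2$. Let the ramp pass through the point $(y_l,w_l)$ of that equilibrium if there is one, and through the midpoint of the jump otherwise.

The resulting vector field is Lipschitz, retains all the equilibria, and is odd if $u_0=0$. Its families $\mathcal X_g$ of bounded entire solutions accumulate on $\mathcal X$ as $g\to\infty$.

Fix a small admissible $\rho$ and take $g$ large. Near an equilibrium off the thresholds, the dynamics are unchanged. Near one on a threshold of sensor $l$, the other inputs are constant, and for some $\mu>0$ independent of $g$ the deviations satisfy

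$$\tilde w_l\tilde y_l\ge\min\{g\tilde y_l^2,\mu|\tilde y_l|\}\ge g_0\tilde y_l^2.$$

By Lemma 4.2, each ball $\mathcal B_e$ contains no member of $\mathcal X_g$ other than $e$. By Proposition 2.1(b), $\mathcal X_g$ is gradient-like and has the same equilibria as $\mathcal X$. The vector field is affine near each of them, so isolation implies hyperbolicity.

*Step 4: counting Morse indices.* Every equilibrium off the thresholds has Morse index $k'=n_+(\mathbf A)\ge k$. All equilibria on the thresholds of sensor $l$ have the same Morse index,

$$j_l=n_+(\mathbf A+g\mathbf b_l\mathbf c_l)=n_+\big(\det(sI-\mathbf A)-gN_l(s)\big).$$

As $g\to\infty$, all but $r_l$ roots of this polynomial tend to the roots of $N_l$, which include those of $\pi_l$. The remaining roots escape along $r_l$ equally spaced directions. At least $\lfloor(r_l-1)/2\rfloor$ of these directions point into the open right half-plane. Hence $j_l\ge\nu_l$ for large $g$.

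For a linear design, the origin has Morse index $k'$. By Proposition 2.2(b), each $j<k'$ equals some $j_l$, and different values of $j$ require different sensors. This gives (1.1), and at least $k$ pairs of nonzero equilibria.

For an affine design with $k\ge1$, Proposition 2.2(a) gives a sensor with $j_l=0$. ∎

**Remark 4.1.** The assumption $n_c\ge1$ is needed only to make $a_i\ne0$ generic. If all relative degrees are odd, Proposition 4.1 also holds for static gains, $n_c=0$. This includes the single-input loops of [9] whenever $A$ is hyperbolic and $B$ has no zero entry.

### 4.2 Stabilization

Call a design *regular* if $\mathbf A$ and $\bar{\mathbf A}$ are hyperbolic, $\mathcal X$ is gradient-like, and all equilibria are regular.

**Proposition 4.2.** Every design sufficiently close to a regular stabilizing design is oscillation-free, has the same number of equilibria, and converges under vanishing noise.

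*Proof.* Each equilibrium $e$ persists and moves continuously with the design. Off the thresholds, it solves a linear system with matrix $\mathbf A$. On a threshold of sensor $l$, the pair $(z,w_l)$ solves a linear system with determinant $\pm N_l(0)\ne0$.

The continued equilibrium is the only entire solution in a fixed ball around $e$. This follows from the hyperbolicity of $\mathbf A$, or from Lemma 4.4 with $\kappa=0$. Proposition 2.1(b) then shows that the families of nearby designs are gradient-like, with the same number of equilibria.

Under vanishing noise, including zero noise, solutions are bounded because $\bar{\mathbf A}$ is Hurwitz. They converge by Remark 3.2 and Proposition 2.1(a). ∎

**Proposition 4.3.** If (1.1) holds, there is a regular stabilizing linear design with $n_c\ge1$, $A_c$ Hurwitz and exactly $2k+1$ equilibria.

*Proof.* Relabel the sensors so that $\nu_l\le k-l$ for $l=1,\dots,k$. We construct loops $\Sigma_0,\dots,\Sigma_k$, where $\Sigma_l$ contains only sensors $1,\dots,l$. Each $\Sigma_l$ will be regular, with a stable controller, with $2l+1$ equilibria, and with $n_+(\bar{\mathbf A})=k-l$.

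The loop $\Sigma_0$ is the uncontrolled plant together with a disconnected state $\dot\xi=-\xi$. Suppose $\Sigma_{l-1}$ has been constructed, with steps $\delta_1,\dots,\delta_{l-1}$.

*Step 1: the new channel.* Let $\chi$ be the characteristic polynomial of the unquantized loop $\Sigma_{l-1}$, and $\alpha$ that of its controller. Put $S=1-\sum_{i<l}G_iK_i$. By (3.3), $S/G_l=\chi/(\pi_l\alpha)$. Counting roots with multiplicity, define

$$\psi(s)=\prod_{\chi(\lambda)=0,\ \operatorname{Re}\lambda>0}\Big(1-\frac s\lambda\Big),\qquad \phi(s)=(1-s)^{k-l-\nu_l}\prod_{\pi_l(\lambda)=0,\ \operatorname{Re}\lambda>0}\Big(1-\frac s\lambda\Big).$$

Then $\deg\psi-\deg\phi=1+\lfloor(r_l-1)/2\rfloor$. Set

$$L(s)=3\,\frac{1+s}{1+\tau s}\,\frac{\phi(s)\phi(-s)}{\psi(s)\psi(-s)},\qquad K_l=\frac{LS}{G_l}, \tag{4.6}$$

where $\tau=0$ if $r_l$ is odd, and $0<\tau<1$ if $r_l$ is even.

The relative degree of $L$ is $r_l$, so $K_l$ is proper with $D_l\ne0$. It is stable, because $\chi$ cancels $\psi(s)$ and $\phi(s)$ cancels the unstable roots of $\pi_l$. It has no imaginary zero. Add a minimal realization of $K_l$ to the controller.

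If $r_l$ is even, expanding $G_lK_l=LS$ at infinity gives

$$a_l=\frac1\tau-1+\sum_{i<l}C_iBD_i.$$

Fix $\tau$ so small that (4.3) holds with $\mu=1/4$, $\bar\mu=1$ and $\kappa=1+8k$. This is possible because the right-hand side of (4.3) does not involve $K_l$. For either parity, channel $l$ is now regular.

*Step 2: one unstable eigenvalue is removed.* By (4.6) and $\deg\psi>\deg\phi$, there is $\varepsilon_0>0$ such that

$$\omega\operatorname{Im}\frac1{L(\mathrm i\omega)}=-\frac{(1-\tau)\,\omega^2\,|\psi(\mathrm i\omega)|^2}{3(1+\omega^2)\,|\phi(\mathrm i\omega)|^2}\le-\varepsilon_0\omega^2. \tag{4.7}$$

In the enlarged loop, put $H=\mathbf A+\sum_{i<l}\mathbf b_i\mathbf c_i$. This matrix is hyperbolic, with $n_+(H)=k-l+1$. The triple $(H,\mathbf b_l,\mathbf c_l)$ has transfer function $L$ and numerator $N_l$.

For $0\le g\le1$, the matrix $H+g\mathbf b_l\mathbf c_l$ has the eigenvalue $\mathrm i\omega$ exactly when $gL(\mathrm i\omega)=1$. By (4.7), this happens only for $\omega=0$ and $g=1/3$. Since $L'(0)=3(1-\tau)>0$, that eigenvalue is simple and moves left as $g$ increases. Hence $\bar{\mathbf A}=H+\mathbf b_l\mathbf c_l$ is hyperbolic, with $n_+(\bar{\mathbf A})=k-l$.

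*Step 3: the limit loop.* Give sensor $l$ the step $1$ and the earlier sensors the steps $\varepsilon\delta_i$. As $\varepsilon\to0$, the resulting families $\mathcal X_\varepsilon$ accumulate on the family $\mathcal X_0$ of bounded entire solutions of

$$\dot z=Hz+\mathbf b_lw_l,\qquad w_l\in Q_1(y_l).$$

At an equilibrium of this loop, $y_l=3w_l$. Since $|w_l|\ge|y_l|/2$ whenever $|y_l|>1$, there are exactly three equilibria: $0$ and $\pm e$, where $(y_l,w_l)=(1,1/3)$ at $e$.

By (4.7) and Lemma 4.1(b), a function $V=z^{\mathsf T}Pz+U_1(y_l)$ satisfies $\dot V\le-\varepsilon_0\dot y_l^2$ on $\mathcal X_0$. By Lemma 4.1(a), $V$ is constant only along equilibria. The forward and backward limit sets of any member therefore consist of equilibria. Being connected, they are single points. So every nonconstant member is a connection along which $V$ drops, and $\mathcal X_0$ is gradient-like.

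To apply Proposition 2.1(b), we examine the members of $\mathcal X_\varepsilon$ that stay in small fixed balls around $0$ and $\pm e$.

*Step 4: near the origin.* Here $w_l=0$, so the state of $K_l$ vanishes along bounded entire solutions. For small $\varepsilon$, the members in this ball are exactly the bounded entire solutions of $\Sigma_{l-1}$, multiplied by $\varepsilon$. They form a gradient-like family with $2l-1$ equilibria. These remain regular, since each $N_i$ with $i<l$ has only gained a Hurwitz factor.

*Step 5: near $\pm e$.* At $e$, the plant input is $u^*=1/G_l(0)$ and the outputs are $y_i^*=G_i(0)u^*\ne0$. We restrict $\varepsilon$ by

$$\operatorname{dist}\Big(\frac{y_i^*}{\varepsilon\delta_i},\mathbb Z\Big)\ge\frac1{4k},\qquad i<l. \tag{4.8}$$

Each condition excludes a set of values of $1/\varepsilon$ of density $1/(2k)$. Arbitrarily small $\varepsilon$ therefore satisfy all of them.

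For $i<l$, put $w_i^*=q_{\varepsilon\delta_i}(y_i^*)=y_i^*+O(\varepsilon)$. Define $w_l^*$ by $u^*=\sum_{i\le l}K_i(0)w_i^*$. Then $w_l^*=1/3+O(\varepsilon)$, so these values define a regular equilibrium $e_\varepsilon=e+O(\varepsilon)$.

Use tildes for deviations from $e_\varepsilon$, and let $i<l$. By (4.8), $\tilde w_i=0$ when $|\tilde y_i|<\varepsilon\delta_i/(4k)$. Otherwise,

$$|\tilde w_i|\le|\tilde y_i|+2\varepsilon\delta_i\le(1+8k)|\tilde y_i|.$$

Lemma 4.4 applies with $\mu_-=w_l^*$, $\mu_+=1-w_l^*$ and the constants of Step 1. Its radius does not depend on $\varepsilon$. So $e_\varepsilon$ is the only member of $\mathcal X_\varepsilon$ in a fixed ball around $e$. Symmetry gives the same conclusion at $-e$.

By Proposition 2.1(b), $\mathcal X_\varepsilon$ is gradient-like for all sufficiently small $\varepsilon$ satisfying (4.8). It has $2l+1$ equilibria, all regular. Any such $\varepsilon$ defines $\Sigma_l$.

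The loop $\Sigma_k$ is stabilizing. Give the remaining sensors zero gain, and steps so large that every equilibrium lies inside their dead zones. ∎

*Proof of Theorem 4.1.* Propositions 4.3 and 4.2 give (a)⇒(c). The implication (c)⇒(b) is immediate, and Proposition 4.1(a) gives (b)⇒(a). ∎

*Proof of Theorem 4.2.* The negative statement is Proposition 4.1(b).

Suppose $\nu_1=0$, so that $\pi_1$ is Hurwitz and $r_1\le2$. Put $\beta=C_1A^{r_1-1}B$ and

$$K_1(s)=-\frac g\beta\,\frac{s+1}{s+\lambda},$$

realized with $\mathbf b_1$ proportional to $g$ and $\mathbf A$ independent of $g$. Fix $\lambda>1$ so large that $a_1>0$. Give the other sensors zero gain and large steps.

As $g\to\infty$, all but $r_1$ eigenvalues of $\bar{\mathbf A}$ tend to the roots of $(s+1)\pi_1(s)$. The real parts of the others tend to $-\infty$ if $r_1=1$, and to $-a_1/2$ if $r_1=2$. The design is thus stabilizing for large $g$.

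Choose $u_0=\delta_1/G_1(0)-K_1(0)\delta_1/2$. This creates a regular equilibrium with $(y_1,w_1)=(\delta_1,\delta_1/2)$. When $\tilde y_1\ne0$, the deviation $\tilde w_1$ has the same sign, and

$$|\tilde w_1|\ge\max\{\delta_1/2,\ |\tilde y_1|-3\delta_1/2\}\ge|\tilde y_1|/4.$$

Apply Lemma 4.2 to the channel with $g=1$, driven by $g\tilde w_1$. For $g\ge4g_0$, the equilibrium is the only bounded entire solution. Proposition 4.2 completes the proof. ∎

## 5. Numerical issues

Testing (1.1) requires only counting the roots of $\det(sI-A)$ and of the $\pi_i$ on the imaginary axis and to its right, which the Routh–Hurwitz theory does exactly [10]. The design is then summarized as follows.

**Algorithm 1.**

1. Compute $k$ and the indices. Stop if (1.1) fails.
2. Label $k$ sensors so that $\nu_l\le k-l$.
3. For $l=1,\dots,k$, compute $K_l$ from (4.6), taking $\tau$ small enough for (4.3) if $r_l$ is even.
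4. Choose $\delta_1$. Then choose each $\delta_l=1/\varepsilon$ in turn, sufficiently large and subject to (4.8).

Step 4 is the construction of Proposition 4.3 after rescaling. Indeed, multiplying all steps of a linear design by one factor multiplies all solutions by that factor. For the same reason, all bounded entire solutions can be confined to any prescribed ball around the origin. The required step ratios come from a compactness argument, and we give no bound on them.

**Remark 5.1.** Suppose the hardware fixes steps $\delta_i^0$, and the numbers $\delta_i^0/G_i(0)$ of the selected sensors have pairwise irrational ratios. By Weyl's equidistribution theorem [17], each condition in (4.8) excludes a proportion $1/(2k)$ of the integer multiples of $\delta_l^0$. So every $\delta_i$ can be taken to be an integer multiple of $\delta_i^0$. Since $q_{m\delta}\circ q_\delta=q_{m\delta}$, the design can then be implemented by truncating the existing readings in software.

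## 6. Examples

**Example 6.1.** In the first example of [9], $A$ has eigenvalues $1$ and $-1/2$, and $\pi_1=\pi_2=s+1/2$. Hence $k=1$, $\nu_1=\nu_2=0$, and (1.1) holds.

**Example 6.2.** Let

$$A=\begin{bmatrix}-5&9\\-4&7\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=I.$$

Then $G_1=(s+2)/(s-1)^2$ and $G_2=(s+1)/(s-1)^2$, so $k=2$ and $\nu_1=\nu_2=0$. Without quantization, either sensor alone stabilizes the plant through a static gain. With only one quantized sensor, however, almost no linear design of any order is oscillation-free.

With both sensors, (4.6) gives $L=3/(1-s)$ at each stage, and

$$K_1(s)=\frac{3(1-s)}{s+2},\qquad K_2(s)=-\frac{3(s+2)}{s+1}.$$

One checks that $1-G_1K_1-G_2K_2=(s+2)^2/(s-1)^2$. Suppose $2\delta_2/\delta_1$ is sufficiently large and at distance at least $1/8$ from the integers. Then every Krasovskii solution converges to one of five equilibria.

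**Example 6.3.** Let $\det(sI-A)=(s-1)^3$, and let

$$\pi_1=(s+1)^2,\qquad \pi_2=(s-2)^2,\qquad \pi_3=(s-3)^2.$$

These polynomials are linearly independent, so they are realized by a controllable plant with $C=I$. The indices are $(0,2,2)$, and (1.1) fails. The whole state is measured and one sensor is minimum phase. Nevertheless, almost every stabilizing linear design, static or dynamic, has a nonconvergent solution or a cycle.

Replacing $\pi_2$ by $s^2-4$ gives the indices $(0,1,2)$ and removes the obstruction. By Theorem 4.2, so does a constant bias.

## 7. Conclusion

For single-input hyperbolic plants with adjustable quantization steps, condition (1.1) decides whether linear feedback can robustly remove the oscillations caused by sensor quantization. When it holds, a stable controller does so with $2k+1$ equilibria, the least number possible outside a null set of designs. When it fails, almost every stabilizing linear design of order $n_c\ge1$ has a nonconvergent solution or a cycle. We do not claim that this motion is periodic or attracting.

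Three cases remain open: plants with several inputs, prescribed steps that cannot be coarsened, and plants with integrators, such as the third example of [9].
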